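# A short proof of finite termination for a derivative-free algorithm for regular systems of nonlinear inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract** Liuzzi and Lucidi proved that a derivative-free algorithm based on exponential smoothing solves a system of linear and nonlinear inequalities in finitely many iterations. Their theorem assumes smooth functions, a radially unbounded constraint violation, suitable search directions and a condition of Mangasarian–Fromovitz type. We give a short, self-contained proof that does not use the convergence theory of the underlying minimax method. It shows that, in an infinite run, some linesearch would have to return a step longer than every step of its own iteration. The same argument gives their result on accumulation points under a weaker regularity condition. The functions need only be continuously differentiable, rather than twice continuously differentiable.

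**Keywords** Derivative-free methods · Nonlinear inequalities · Exponential smoothing · Finite termination

## 1 Introduction

The problem studied in this paper is to find $x\in\mathbb R^n$ such that

$$g(x)\le 0,\qquad Ax\le b, \tag{1}$$

where $g:\mathbb R^n\to\mathbb R^m$, $A\in\mathbb R^{p\times n}$ and $b\in\mathbb R^p$, using only values of $g$.

Liuzzi and Lucidi [5] apply to (1) the minimax method of Liuzzi, Lucidi and Sciandrone [6], called Algorithm DF. Their main theorem [5, Proposition 5] says that, under a regularity condition and standing assumptions on the functions and directions, the algorithm stops at a solution after finitely many iterations.

Their proof, the only one we know of, has two parts. One is a uniform local descent estimate for the smoothing function [5, Proposition 2], derived from a variant of a theorem of Han and Mangasarian [3]. The other is a set of asymptotic properties [5, Proposition 3]. These are obtained from Propositions 5 and 6 and Corollary 1 of [6], and by adapting the proofs of Theorem 1 and Proposition 4 of that paper.

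We replace both parts by one direct argument, which uses only compactness and the mean value theorem. Under the assumptions of [5], listed in Sect. 2 and weakened from $C^2$ to $C^1$ functions, it yields finite termination (Proposition 5) and the companion result on accumulation points (Proposition 4). Two observations make it short.

- Moving a distance that is small compared with the smoothing parameter multiplies each exponential weight by a factor close to one. Hence a single limit vector describes the gradient throughout an iteration, and no second derivatives are needed.
- At a point that violates $g(x)\le0$, the constant function $0$ carries less than half of the total weight. This bound passes to the limit, and makes the uniform descent estimate unnecessary.

Several ingredients come from earlier work. Comparing the steps with the smoothing parameter, at the iterations where that parameter decreases, is the strategy of [6]. The treatment of linear constraints through generators of nearby cones follows [4, 7]. Reading exponential weights as multipliers is classical [1], and our second observation is a counterpart of inequality (11) in [5]. A merit function of the kind used in Proposition 2 appears in [2]. What we contribute is the shorter route through these ideas.

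Section 2 lists the assumptions. Section 3 establishes the properties of the smoothing function. Section 4 states the algorithm and proves the convergence results, and Sect. 5 concludes.

We write $a_j^\top$ for the $j$th row of $A$, set $g_0\equiv0$, and define

$$\mathcal D=\{x:Ax\le b\},\qquad f(x)=\max_{0\le i\le m}g_i(x).$$

Thus $x\in\mathcal D$ solves (1) if and only if $f(x)=0$.

## 2 Definitions and assumptions

For $x\in\mathcal D$ and $\nu\ge0$, let

$$T(x;\nu)=\{d: a_j^\top d\le0 \text{ for all } j \text{ with } a_j^\top x\ge b_j-\nu\},\qquad T(x)=T(x;0).$$

We also use the index set

$$M(x)=\{i\in\{1,\dots,m\}: g_i(x)=f(x)\},$$

which never contains the index $0$. The assumptions are numbered as in [5].

**Assumption 1** The functions $g_1,\dots,g_m$ are continuously differentiable on $\mathbb R^n$, and $f(x)\to+\infty$ as $\|x\|\to\infty$ with $x\in\mathcal D$.

**Assumption 2** For each $x\in\mathcal D$ there is $z\in T(x)$ such that $\nabla g_i(x)^\top z<0$ whenever $1\le i\le m$ and $g_i(x)>0$.

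**Assumption 3** For each $x\in\mathcal D$ there is $z\in T(x)$ such that $\nabla g_i(x)^\top z<0$ whenever $1\le i\le m$ and $g_i(x)\ge0$.

The last assumption concerns the directions $D_k=\{d_k^1,\dots,d_k^{r_k}\}$ that the algorithm uses at the iterate $x_k$.

**Assumption 4** All the $d_k^\ell$ belong to one finite set of unit vectors. There are constants $r$ and $\bar\nu>0$ such that, for every $k$, we have $1\le r_k\le r$ and

$$\operatorname{cone}\big(D_k\cap T(x_k;\nu)\big)=T(x_k;\nu)\qquad\text{for all }\nu\in[0,\bar\nu].$$

Assumptions 1 and 4 are in force from now on. Assumptions 2 and 3 are used only where stated.

## 3 The smoothing function and preliminary results

For $\mu>0$, the exponential smoothing of $f$ [1, 8] and its weights are

$$f(x;\mu)=\mu\ln\sum_{i=0}^m e^{g_i(x)/\mu},\qquad 
\lambda_i(x;\mu)=\frac{e^{g_i(x)/\mu}}{\sum_{j=0}^m e^{g_j(x)/\mu}},\quad i=0,\dots,m.$$

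The weights are positive and sum to one, and

$$\nabla f(x;\mu)=\sum_{i=0}^m\lambda_i(x;\mu)\nabla g_i(x). \tag{2}$$

For $0<\mu'\le\mu$ we have the standard inequalities

$$0\le f(x)\le f(x;\mu')\le f(x;\mu)\le f(x)+\mu\ln(m+1). \tag{3}$$

The comparisons with $f(x)$ follow by comparing the sum with its largest term. Monotonicity in $\mu$ follows from

$$e^{(f(x;\mu')-f(x;\mu))/\mu'}=\sum_{i=0}^m\lambda_i(x;\mu)^{\mu/\mu'}\le1 .$$

The next proposition contains the two observations of Sect. 1.

**Proposition 1** *Let $x_k\to\bar x$ and $0<\mu_k\to0$. Suppose that $f(x_k)>0$ for all $k$ and that $\lambda_i(x_k;\mu_k)\to\bar\lambda_i$ for $i=0,\dots,m$. Put $v=\sum_{i=0}^m\bar\lambda_i\nabla g_i(\bar x)$.*

(i) *If $\|u_k-x_k\|/\mu_k\to0$, then $\nabla f(u_k;\mu_k)\to v$.*

(ii) *If $\nabla g_i(\bar x)^\top z<0$ for all $i\in M(\bar x)$, then $v^\top z<0$.*

*Proof* Point (i). We have $u_k\to\bar x$, and each $g_i$ is Lipschitz continuous near $\bar x$. Hence $s_k^i:=(g_i(u_k)-g_i(x_k))/\mu_k\to0$, and

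$$\lambda_i(u_k;\mu_k)=\frac{\lambda_i(x_k;\mu_k)\,e^{s_k^i}}{\sum_{j=0}^m\lambda_j(x_k;\mu_k)\,e^{s_k^j}}\longrightarrow\bar\lambda_i .$$

The claim follows from (2) and the continuity of the gradients $\nabla g_i$.

Point (ii). If $g_i(\bar x)<f(\bar x)$, then $\lambda_i(x_k;\mu_k)\le e^{(g_i(x_k)-f(x_k))/\mu_k}\to0$, so $\bar\lambda_i=0$. Since $f(x_k)>0$, we also have

$$\lambda_0(x_k;\mu_k)\le \frac1{1+e^{f(x_k)/\mu_k}}<\frac12 .$$

Thus $\sum_{i\in M(\bar x)}\bar\lambda_i=1-\bar\lambda_0\ge1/2$. As $\nabla g_0=0$, it follows that $v^\top z=\sum_{i\in M(\bar x)}\bar\lambda_i\nabla g_i(\bar x)^\top z<0$. □

## 4 Algorithm DF and its convergence properties

Fix $\gamma>0$ and $\theta,\delta\in(0,1)$. Given $y\in\mathcal D$, a direction $d$ and $\mu>0$, call a step $t$ *acceptable* if

$$t>0,\qquad y+td\in\mathcal D,\qquad f(y+td;\mu)\le f(y;\mu)-\gamma t^2 .$$

In this terminology, the method of [5, 6] reads as follows.

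> **Algorithm DF**
>
> **Data.** $x_0\in\mathcal D$, $\mu_0>0$, $\tilde\alpha_0^1>0$. For $k=0,1,\dots$:
>
> 1. If $g(x_k)\le0$, stop. Otherwise choose $D_k$ as in Assumption 4 and set $y_k^1=x_k$.
> 2. For $\ell=1,\dots,r_k$, compute $\alpha_k^\ell=\text{Linesearch}(y_k^\ell,d_k^\ell,\tilde\alpha_k^\ell,\mu_k)$ and set $y_k^{\ell+1}=y_k^\ell+\alpha_k^\ell d_k^\ell$. Set $\tilde\alpha_k^{\ell+1}=\alpha_k^\ell$ if $\alpha_k^\ell>0$, and $\tilde\alpha_k^{\ell+1}=\theta\tilde\alpha_k^\ell$ otherwise.
> 3. Choose $x_{k+1}\in\mathcal D$ with $f(x_{k+1};\mu_k)\le f(y_k^{r_k+1};\mu_k)$, and set
> $$\tilde\alpha_{k+1}^1=\tilde\alpha_k^{r_k+1},\qquad \Delta_k=\max_{1\le\ell\le r_k}\max\{\tilde\alpha_k^\ell,\alpha_k^\ell\},\qquad \mu_{k+1}=\min\{\mu_k,\Delta_k^{1/2}\}.$$

> **Linesearch**$(y,d,\tilde\alpha,\mu)$
>
> 1. Set $\bar\alpha=\sup\{t\ge0:y+td\in\mathcal D\}$ and $\alpha=\min\{\bar\alpha,\tilde\alpha\}$. If $\alpha$ is not acceptable, return $0$.
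> 2. While $\alpha<\bar\alpha$ and $\min\{\bar\alpha,\alpha/\delta\}$ is acceptable, replace $\alpha$ by $\min\{\bar\alpha,\alpha/\delta\}$.
> 3. Return $\alpha$.

Step 2 of the linesearch is the Expansion Step of [5]. There its test is printed after "Until", and taken literally the loop could not end once $\alpha=\bar\alpha$. We use the standard reading, in which the expansion continues while the test holds (compare [2]).

Every linesearch ends, because acceptable steps satisfy $\gamma t^2\le f(y;\mu)$. All the points $x_k$ and $y_k^\ell$ lie in $\mathcal D$, and all the numbers $\tilde\alpha_k^\ell$, $\Delta_k$ and $\mu_k$ are positive. As in [5], let

$$K=\{k:\mu_{k+1}<\mu_k\}.$$

**Proposition 2** *Suppose that Algorithm DF does not stop. Then $\{x_k\}$ is bounded, $\Delta_k\to0$ and $\mu_k\to0$. Moreover, $K$ is infinite and $\Delta_k<\mu_k^2$ for $k\in K$.*

*Proof* Follow the quantity $f(y;\mu)+\frac\gamma2\tilde\alpha^2$, where $y$, $\mu$ and $\tilde\alpha$ are the current point, smoothing parameter and tentative step. A pass through Step 2 of the algorithm lowers it by at least $\frac\gamma2(\alpha^2+\tilde\alpha^2)$ if the linesearch returns $\alpha>0$, and by $\frac\gamma2(1-\theta^2)\tilde\alpha^2$ if it returns $0$. By (3), Step 3 does not increase it. Hence $\Phi_k:=f(x_k;\mu_k)+\frac\gamma2(\tilde\alpha_k^1)^2$ satisfies

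$$0\le f(x_k)\le\Phi_k,\qquad \Phi_{k+1}\le\Phi_k-\tfrac\gamma2(1-\theta^2)\Delta_k^2. \tag{4}$$

Therefore $\Delta_k\to0$, and $\{x_k\}$ is bounded by Assumption 1. Since $0<\mu_{k+1}\le\Delta_k^{1/2}$, we get $\mu_k\to0$, so $K$ is infinite. Finally, $k\in K$ means exactly that $\Delta_k^{1/2}<\mu_k$. □

The following proposition is the core of the proof. It needs neither Assumption 2 nor Assumption 3.

**Proposition 3** *Suppose that Algorithm DF does not stop, and let $\bar x$ be an accumulation point of $\{x_k\}_{k\in K}$. Then no $z\in T(\bar x)$ satisfies $\nabla g_i(\bar x)^\top z<0$ for all $i\in M(\bar x)$.*

*Proof* Suppose that such a $z$ exists. Restrict $k$ to an infinite subset of $K$ along which $x_k\to\bar x$, the weights $\lambda_i(x_k;\mu_k)$ converge, and the list $(d_k^1,\dots,d_k^{r_k})$ is constant. This is possible because the weights lie in $[0,1]$ and Assumption 4 allows only finitely many lists. The algorithm does not stop, so $f(x_k)>0$ for all $k$. Proposition 1 therefore applies, and its vector $v$ satisfies $v^\top z<0$.

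*Choice of a direction.* Take $\nu\in(0,\bar\nu]$ smaller than every positive slack $b_j-a_j^\top\bar x$. For large $k$, the inequality $a_j^\top x_k\ge b_j-\nu$ holds exactly when $a_j^\top\bar x=b_j$, so $T(x_k;\nu)=T(\bar x)$. By Assumption 4, $z$ is a nonnegative combination of directions in the list that belong to $T(\bar x)$. One of them, say $d=d_k^\ell$ with $\ell$ fixed, must satisfy $v^\top d<0$.

*Short steps along $d$ are acceptable.* Consider the segment

$$S_k=\{y_k^\ell+td:\ 0\le t\le\Delta_k/\delta\}.$$

Its points lie within distance $(r+1/\delta)\Delta_k$ of $x_k$, and this distance is $o(\mu_k)$ by Proposition 2.

For large $k$ we have $S_k\subset\mathcal D$. Indeed, the linear constraints inactive at $\bar x$ hold because $S_k$ shrinks to $\bar x$. The active ones hold because $y_k^\ell\in\mathcal D$ and $d\in T(\bar x)$.

Now apply Proposition 1(i) to a maximizer $u_k$ of $\nabla f(\cdot\,;\mu_k)^\top d$ over $S_k$. The maximum tends to $v^\top d<0$, so it is at most $-\gamma\Delta_k/\delta$ for large $k$. The mean value theorem then gives

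$$f(y_k^\ell+td;\mu_k)-f(y_k^\ell;\mu_k)\le-\gamma t\,\Delta_k/\delta\le-\gamma t^2\qquad\text{for }0<t\le\Delta_k/\delta.$$

Thus, for large $k$, every step in $(0,\Delta_k/\delta]$ is acceptable in the $\ell$th linesearch.

*Contradiction.* In that linesearch, $\bar\alpha\ge\Delta_k/\delta>\Delta_k\ge\tilde\alpha_k^\ell$. So the first trial step is $\tilde\alpha_k^\ell$, and it is accepted. The expansion cannot end at a value $\alpha\le\Delta_k$, since then $\alpha<\bar\alpha$ and $\min\{\bar\alpha,\alpha/\delta\}=\alpha/\delta$ is acceptable. Hence $\alpha_k^\ell>\Delta_k$, contrary to the definition of $\Delta_k$. □

Both convergence results of [5] now follow. The first is stated there for the subsequence indexed by $K$. By (4), it extends to the whole sequence.

**Proposition 4** *Under Assumptions 1, 2 and 4, either Algorithm DF stops at a solution of (1), or it generates a bounded infinite sequence all of whose accumulation points solve (1).*

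*Proof* Suppose that the algorithm does not stop. By Proposition 2, $\{x_k\}$ is bounded and $\{x_k\}_{k\in K}$ has an accumulation point $\bar x\in\mathcal D$. If $f(\bar x)>0$, then $g_i(\bar x)>0$ for all $i\in M(\bar x)$, and Assumption 2 contradicts Proposition 3. So $f(\bar x)=0$.

By (3), $\Phi_k\le f(x_k)+\mu_k\ln(m+1)+\frac\gamma2\Delta_k^2$, and the right-hand side tends to zero along a subsequence converging to $\bar x$. By (4), $\Phi_k\to0$ and $f(x_k)\to0$ along the whole sequence. Since $f$ is continuous and $\mathcal D$ is closed, every accumulation point solves (1). □

The second is the main theorem.

**Proposition 5** *Under Assumptions 1, 3 and 4, Algorithm DF stops at a solution of (1) after finitely many iterations.*

*Proof* Otherwise, by Proposition 2, $\{x_k\}_{k\in K}$ has an accumulation point $\bar x\in\mathcal D$. Every $i\in M(\bar x)$ satisfies $g_i(\bar x)=f(\bar x)\ge0$. Assumption 3 therefore supplies a vector $z$ that Proposition 3 excludes. □

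The convex cases treated in [5] follow as they do there.

**Corollary 1** *Let Assumptions 1 and 4 hold, and let $g_1,\dots,g_m$ be convex.*

(i) *The conclusion of Proposition 4 holds if and only if (1) has a solution.*

(ii) *If $g(\tilde x)<0$ for some $\tilde x\in\mathcal D$, then Algorithm DF stops at a solution of (1) after finitely many iterations.*

*Proof* For $x,\tilde x\in\mathcal D$, the vector $z=\tilde x-x$ lies in $T(x)$, and convexity gives $\nabla g_i(x)^\top z\le g_i(\tilde x)-g_i(x)$. Hence $g(\tilde x)\le0$ implies Assumption 2, and $g(\tilde x)<0$ implies Assumption 3. Now apply Propositions 4 and 5. Conversely, either alternative in Proposition 4 produces a solution of (1). □

## 5 Conclusions

Under Assumptions 1 and 4, the two convergence results of [5] reduce to Proposition 3, combined with Assumption 2 or Assumption 3. That proposition says more than stationarity for the minimization of $f$ over $\mathcal D$. Every solution of (1) is stationary for that problem, since all the weight can be placed on $g_0$, so stationarity alone cannot rule out an infinite run converging to a solution. The bound $\bar\lambda_0\le1/2$ excludes this trivial choice of multipliers, and one argument then gives both results.
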